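\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Anchored Data Programming:\\ Polynomial-Time Learning from a Few Regularly Identifiable Labeling Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data programming replaces hand labels by noisy labeling functions. Its original guarantees need a model of all these functions, a known dependency graph, and a label that their outputs nearly determine. We show that it is enough to model a few of them. The user names a fixed group, the \emph{anchors}, and supplies a smooth model of their outputs given the label. The parameters of this model lie in known convex sets and are unknown, $\ell_1$-bounded linear functions of a $d$-dimensional \emph{context}, which holds the features and the outputs of all other labeling functions. The joint law of context and label is arbitrary.

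For any fixed number of classes, we characterize the anchor models that can replace hand labels at the parametric rate. If the model satisfies a first-order identifiability condition, a polynomial-time algorithm converts $n$ unlabeled examples into signed substitutes for labeled ones, with average bias $O(\sqrt{\log d/n})$. If a full-dimensional model violates the condition, no method beats the rate $n^{-1/4}$, even without a context. Three conditionally independent anchors that are better than random in every context satisfy the condition. A larger constant number may also depend on one another, and then the algorithm runs in linear time. Given such anchors, an unknown, class-dependent, bounded-width dependency graph on $m$ labeling functions can be learned from $O(\log m)$ unlabeled examples, with no incoherence or correlation decay.
\end{abstract}

\section{Introduction}

Ratner et al.~\cite{dp} proposed that a domain expert should write a few programs that label data imperfectly, and that a learner should work out from unlabeled data how far to trust them. Their goal was the $\tilde O(\epsilon^{-2})$ sample complexity of supervised learning at the price of $O(1)$ inputs from the expert. They proved this under three restrictions. The dependencies among the labeling functions are known. The label is independent of the features once the outputs of the labeling functions are given. And those outputs leave almost no doubt about the label, which makes the marginal likelihood concave; in their worked example this takes $2000$ labeling functions.

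One would like to replace these restrictions by identifiability alone. The obstacle is computational. A labeling function's accuracy can vary with the features and with what thousands of other functions report. The likelihood is then a mixture of nonlinear regressions, with unknown mixing weights and an arbitrary design. Approximating the nonlinearity by polynomials gives a relaxation, but its degree grows as the target error shrinks, so the running time is not polynomial.

We show that a constant degree is enough. We construct a polynomial test that compares two candidate parameters, in which the true parameter beats every competitor up to an approximation error. That error is not small in absolute terms. It is, however, proportional to the error of the current estimate, so it can be absorbed. A no-regret algorithm that plays the test against itself then converges from any starting point.

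\paragraph*{Summary of Contributions and Outline}
Section~\ref{sec:model} introduces the anchored model and treats three conditionally independent anchors. Section~\ref{sec:dep} contains our main result, Theorem~\ref{thm:main}. For a fixed anchor model, first-order identifiability is necessary for the parametric rate when there is no context. It is also sufficient for that rate, in polynomial time and up to a factor $\sqrt{\log d}$, under every context distribution. The same section gives a linear-time algorithm for accurate anchors that depend on one another. Section~\ref{sec:app} applies these results to training an end model and to learning an unknown dependency graph. Throughout, the user must name the anchors and their feasible parameter sets. Our constants, and the exponent of the general running time, depend on these choices.

\section{Related Work}

\textit{Structure learning for weak supervision} is the closest line of work. Bach et al.~\cite{bach} analyze a marginal pseudolikelihood with $O(m\log m)$ examples, under conditions modeled on those of~\cite{dp}. Varma et al.~\cite{varma} use robust PCA. They reach $O(\log m)$ examples for sparse, class-independent dependencies, under irrepresentability conditions and a bound on an effective rank. We allow dense dependencies that change with the class and need neither condition. In exchange we ask for named anchors, so the assumptions are not nested. Class-dependent Ising models have also been used to aggregate LLM judges~\cite{judges}.

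\textit{Mixtures of graphical models} have been learned by conditioning on small separators~\cite{trees,gordon}, and mixtures of exponential families under separation conditions~\cite{sood}. Provable methods for mixtures of generalized linear models use a known input density~\cite{sedghi}. With labels, bounded-width pairwise models can be learned from $O(\epsilon^{-4}\log m)$ examples~\cite{km,wu}. Corollary~\ref{cor:graph} matches this dependence on $m$ and $\epsilon$ without labels.

\textit{Three-view methods} identify latent classes by Kruskal's theorem~\cite{kruskal,allman} and estimate risks without labels~\cite{steinhardt}. They assume that the observations split into conditionally independent views. Our anchors may depend on everything else that is observed. We take the word ``anchor'' from~\cite{halpern}, where it carries a stronger independence assumption.

\textit{Our tools} have several precedents. Signed, unbiased losses come from~\cite{natarajan}, and the removal of first-order bias is Neyman orthogonality~\cite{dml}. Estimation through antisymmetric pairwise tests appears in~\cite{rho}, self-play on pairwise comparisons in~\cite{dudik}, and lifting to moments in~\cite{lasserre}. To our knowledge, the constant-degree test of Lemma~\ref{lem:test} is new.

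\section{The Anchored Model}
\label{sec:model}

Each example has a hidden label $y\in[k]$, a context $x\in[-1,1]^d$ with $d\ge2$, and a vector $z$ of anchor outputs from a finite set $Z$. A \emph{specification} gives, for each class $a$, a compact convex set $\Theta_a\subset\R^p$ and a smooth map $v_a$ from a neighborhood of $\Theta_a$ to the positive probability vectors on $Z$. We require $v_a$ and its Jacobian $Dv_a$ to be injective on $\Theta_a$. Write $\Theta=\prod_a\Theta_a$ and $\theta=(\theta^1,\dots,\theta^k)$. The model is
\begin{equation}\label{eq:model}
 z\mid (x,\,y=a)\ \sim\ v_a(\theta^a),\qquad \theta=Wx\in\Theta,\qquad \sum_{i,j}|W_{ij}|\le B,
\end{equation}
where the matrix $W$ is unknown. The condition $Wx\in\Theta$ must hold for every context that occurs.

Examples arrive in rounds $t=1,\dots,n$. The pair $(x_t,y_t)$ may be chosen by an adversary who knows the past, and the learner sees only $(x_t,z_t)$. Let $\F_t$ contain the past and $(x_t,y_t)$, let $\theta_t=Wx_t$, and let $P_t$ be the law of $z_t$ given $\F_t$. We allow $P_t$ to deviate from~\eqref{eq:model}, and put
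\[
 \zeta_t=\|P_t-v_{y_t}(\theta_t^{y_t})\|_1,\qquad \zeta=\frac1n\sum_t\E\zeta_t .
\]

\begin{example}
In relation extraction, the anchors might be lookups in three knowledge bases. The context holds a constant, the text features, and indicators for the outputs of thousands of pattern rules. A lookup may be more reliable on some kinds of sentences, and may tend to err together with some rules. The matrix $W$ encodes these effects, and the user need not know which are present. The rules themselves are not modeled.
\end{example}

\paragraph*{Signed Training Examples}
In round $t$ the learner outputs an array $\sigma_t\in\R^{[k]\times Z}$, whose entries may be negative. A downstream method that would have used a statistic $F(x_t,z_t,y_t)$ uses $\sum_{a,z}\sigma_t(a,z)F(x_t,z,a)$ in its place. For every $F$ with $|F|\le1$, the bias of this substitution is at most
\[
 b_t=\big\|\E[\sigma_t\mid\F_t]-\delta_{y_t}\otimes P_t\big\|_1 ,
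\]
where $\delta$ denotes a point mass. We say that an algorithm \emph{simulates labels} if
\begin{equation}\label{eq:sim}
 \|\sigma_t\|_1\le C\quad\text{for all }t,\qquad
 \frac1n\sum_{t=1}^n\E b_t\le C\Big(\sqrt{\frac{\log d}{n}}+\zeta\Big),
\end{equation}
with $C$ depending only on the specification and $B$. The specification is fixed and built into the algorithm. Running times count arithmetic operations and evaluations of $\exp$, $v_a$ and $Dv_a$.

\paragraph*{Independent Anchors}
A labeling function has outputs in $\{0,1,\dots,k\}$, where $0$ means abstention.For $\gamma\in(0,1)$, call it \emph{$\gamma$-accurate} under a given conditioning if its vote, when cast, is correct with probability at least $(1+\gamma)/2$.

\begin{theorem}\label{thm:three}
Fix $k$, $B$ and $\gamma$. Suppose that three anchors are independent given $(x,y)$ and follow multinomial logistic models in $x$, with coefficients of total $\ell_1$ norm at most $B$. Suppose that each is $\gamma$-accurate for every class and every context that occurs. Then an algorithm simulates labels in time $(dn)^{O(1)}$, where the exponent depends only on $k$, $B$ and $\gamma$.
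\end{theorem}

For small $\gamma$, no rule need be able to recover the label of an individual example. The guarantee concerns averages, which are what training uses.

\section{Handling Dependencies}
\label{sec:dep}

Dependencies between the anchors and the other labeling functions are already covered by the context. Dependencies among the anchors belong to the specification. We now determine which specifications can be used.

\paragraph*{Regular Specifications}
Given $\theta,\theta'\in\Theta$, let $I=\{a:\theta^a=\theta'^a\}$, and consider the equation
\begin{equation}\label{eq:reg}
 \sum_{a\in I}\big(c_av_a(\theta^a)+Dv_a(\theta^a)\xi_a\big)
 +\sum_{b\notin I}\big(w_bv_b(\theta^b)-w'_bv_b(\theta'^b)\big)=0
\end{equation}
in unknowns $c_a\in\R$, $\xi_a\in\R^p$ and $w_b,w'_b\ge0$. The specification is \emph{regular} if, for all $\theta,\theta'\in\Theta$, the only solution is zero.

For $I=\emptyset$ this says that two different mixtures cannot produce the same law of $z$. For $I=[k]$ it says that the Fisher information is nonsingular. The remaining cases say that a rare class cannot be disguised by a small change in the common ones. The condition involves neither the context nor its dimension.

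\begin{theorem}\label{thm:main}
Fix a specification.
\begin{enumerate}
\item[(a)] If it is regular, then for every $B$ an algorithm simulates labels in time $(dn)^{O(1)}$. The exponent depends only on the specification.
\item[(b)] Suppose that it is not regular and that each $\Theta_a$ has nonempty interior. Then there is $c>0$ such that, for all large $n$, every estimator of the joint law of $(y,z)$ from $n$ independent copies of $z$ has expected $\ell_1$ error at least $cn^{-1/4}$, for some class prior and some constant $\theta\in\Theta$.
\end{enumerate}
\end{theorem}

In the setting of (b), any algorithm that simulates labels would achieve error $O(n^{-1/2})$ by averaging its outputs. For full-dimensional specifications, therefore, labels can be simulated at all if and only if they can be simulated in polynomial time.

\paragraph*{Learning with Dependent Anchors}
With more anchors, the user need not know how they interact, and the algorithm becomes a stochastic gradient method. Say that a function on $\{0,\dots,k\}^L$ has \emph{order} $q$ if it is a sum of terms that each involve at most $q$ coordinates.

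\begin{theorem}\label{thm:linear}
There is an absolute constant $C_0$ with the following property. Fix $k,B,\gamma,\beta,q$ and $L$ with
\[
 \gamma L\ge C_0\,q\,(\beta+\log(kL)).
\]
Suppose that, given $(x,y)$, the $L$ anchors have a law proportional to $e^{f}$, where $f$ has order $q$ and its coefficients are class-dependent linear functions of $x$ of total $\ell_1$ norm at most $B$. For every class and every context that occurs, suppose that
\begin{enumerate}
\item[(i)] changing one output changes $f$ by at most $\beta$, and
\item[(ii)] each anchor is $\gamma$-accurate given any outputs of the other anchors.
\end{enumerate}
Then an algorithm simulates labels using, per example, $O(d)$ operations and one projection onto a fixed polytope.
\end{theorem}

For fixed $k,q,\beta$, this takes $L=O(\gamma^{-1}\log(2/\gamma))$ anchors. A vote of independent $\gamma$-accurate functions can need order $\gamma^{-2}$ of them to be reliable. The constant $C$ in~\eqref{eq:sim} may be exponential in $L$.

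\section{Applications}
\label{sec:app}

In this section the examples are independent and identically distributed.

\paragraph*{Training the End Model}
The end model may use any function of $(x,z)$ as its features.

\begin{corollary}\label{cor:end}
Assume the hypotheses of Theorem~\ref{thm:three}, \ref{thm:main}(a) or~\ref{thm:linear}. Let $\ell(w;x,z,y)$ be convex in $w$, with subgradients of norm at most $G$, on a compact convex set of diameter $D$. Let $l(w)=\E\,\ell(w;x,z,y)$ be the risk under the true labels. Projected stochastic gradient descent on the signed examples returns $\hat w$ with
\[
 \E\,l(\hat w)-\min_w l(w)\le C'GD\big(\sqrt{\log d/n}+\zeta\big),
\]
where $C'$ depends only on the specification and $B$.
\end{corollary}

For $\zeta=0$ this is the $\tilde O(\epsilon^{-2})$ scaling sought in~\cite{dp}. The features may carry information about the label that the labeling functions lack.

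\paragraph*{Learning the Dependency Graph}
Suppose that, given $y=a$, the outputs $\Lambda\in\{0,\dots,k\}^m$ of all the labeling functions have a law proportional to
\begin{equation}\label{eq:mrf}
 \exp\Big(\sum_ih^a_i(\Lambda_i)+\sum_{i<j}J^a_{ij}(\Lambda_i,\Lambda_j)\Big).
\end{equation}
We normalize the weights to vanish when an argument is $0$. The model has \emph{width} $B$ if, for each $a$ and $i$, the weights involving $i$ have total absolute value at most $B$. The similar, fixing, reinforcing and exclusive dependencies of~\cite{dp} all have the form~\eqref{eq:mrf}.

\begin{corollary}\label{cor:graph}
Let~\eqref{eq:mrf} have width $B$, and let each class have probability at least $\pi_0>0$. Suppose that the user names either
\begin{enumerate}
\item[(i)] $L$ labeling functions, where $\gamma L\ge2C_0(B+\log(kL))$, or
\item[(ii)] three labeling functions with no weights $J$ between them.
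\end{enumerate}
Suppose that each named function is $\gamma$-accurate given the label and any outputs of the other $m-1$. From $n$ unlabeled examples one can estimate all probabilities $\Pr(\Lambda_i=s\mid y=a)$ with expected maximum error $O(\sqrt{\log m/n})$, and all weights $J^a_{ij}$ with expected maximum error $O((\log m/n)^{1/4})$. The time is $O(nm^2)$ in case (i) and $(mn)^{O(1)}$ in case (ii). The implied constants depend only on $k,B,\gamma,L,\pi_0$.
\end{corollary}

In particular, if the nonzero weights have size at least $\epsilon$, then $O(\epsilon^{-4}\log m)$ examples recover the graph of every class with probability $0.9$. The unnamed functions may be worse than random.

\section{Conclusion and Future Work}

A regular model of a few labeling functions is enough to replace hand labels in polynomial time, whatever the other functions do. Three problems remain open here. We do not show how to find the anchors or their feasible sets from data. Our bounds are not polynomial in $1/\gamma$, so we do not learn arbitrarily close classes in polynomial time. Finally, we do not know whether the exponent in Theorem~\ref{thm:main}(a) must depend on the specification.

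\appendix

\section{General Theoretical Results}

We write $|\cdot|$ for the Euclidean norm. Constants depend only on the specification and $B$ unless we say otherwise.

\paragraph*{Tests}
A specification \emph{has tests of degree $r$} if, for each finitely supported distribution $\pi$ on $\Theta$ with mean $\alpha$, there is a polynomial map $G_\pi:\R^{kp}\to\R^Z$ of degree at most $r$ such that
\begin{equation}\label{eq:test}
 \E_{\theta\sim\pi}G_\pi(\theta)=0,\qquad
 \ip{G_\pi(\theta)}{v_a(\theta^a)}\ge|\theta^a-\alpha^a|^2
 \quad\text{for all }\theta\in\Theta,\ a\in[k].
\end{equation}
The coefficients of $G_\pi$ must be bounded uniformly in $\pi$, and computable in time proportional to the size of its support.

\paragraph*{Tangent Spaces}
Let $E_a(\alpha)$ be the span of $v_a(\alpha^a)$ and the columns of $Dv_a(\alpha^a)$. The specification \emph{has independent tangents} if these $k(p+1)$ vectors are linearly independent for every $\alpha\in\Theta$. This is the case $I=[k]$ of regularity. When it holds, let $\Pi_a(\alpha)$ be the linear map that is the identity on $E_a(\alpha)$ and vanishes on the other $E_b(\alpha)$ and on $(\sum_bE_b(\alpha))^\perp$. It is continuous in $\alpha$, hence bounded.

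\paragraph*{The Algorithm}
Put $\phi(\theta)=(\theta^{\otimes j})_{j=0}^r$ and $\omega^*=(W^{\otimes j})_{j=0}^r\in\R^N$. Then $N=O(d^r)$ and $\|\omega^*\|_1\le R:=\sum_{j\le r}B^j$. Expanding the products gives $\phi(Wx)=H_x\omega^*$ for a matrix $H_x$ that depends only on $x$. Each column of $H_x$ has at most one nonzero entry, of absolute value at most $1$.

The algorithm keeps a point $\omega_t$ in the $\ell_1$ ball of radius $R$, updated by exponential weights over the $2N$ vertices. For any gain vectors with $\|h_t\|_\infty\le M$, this guarantees~\cite[Theorem~2.2]{cbl}
\begin{equation}\label{eq:regret}
 \sum_{t=1}^n\ip{h_t}{\omega^*-\omega_t}\le RM\sqrt{2n\log(2N)} .
\end{equation}
Write the $z$th coordinate of $G_\pi(\theta)$ as $\ip{g_z}{\phi(\theta)}$, and let $K$ be a uniform bound on $|g_z|$. Fix an $n^{-1/2}$-net $\mathcal N\subset\Theta$ of size $n^{O(1)}$. Round $t$ proceeds as follows.

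\begin{enumerate}
\item Set $\mu=H_{x_t}\omega_t$. Let $\bar\mu$ be its Euclidean projection onto $\operatorname{conv}\phi(\mathcal N)$, and write $\bar\mu=\E_\pi\phi$ for a distribution $\pi$ on $\mathcal N$. Let $\alpha_t$ be the mean of $\pi$.
\item Let $\nu=(\mu-\bar\mu)/|\mu-\bar\mu|$, or $\nu=0$ if $\mu=\bar\mu$. Compute the vectors $g_z$ for $G_\pi$.
\item Read $z_t$ and output $\sigma_t(a,\cdot)=\Pi_a(\alpha_t)\delta_{z_t}$.
\item Update $\omega_t$ with the gain vector $h_t=H_{x_t}^{T}(g_{z_t}-K\nu)$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}

The proof uses three lemmas, which are proved in the next section.

\begin{lemma}\label{lem:test}
A regular specification has tests of some finite degree.
\end{lemma}

\begin{lemma}\label{lem:alg}
If a specification has independent tangents and tests of degree $r$, the algorithm simulates labels in time $(dn)^{O(1)}$. If $r=1$, it can be run with $O(d)$ operations and one projection onto $\Theta$ per round.
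\end{lemma}

\begin{lemma}\label{lem:lower}
Under the hypotheses of Theorem~\ref{thm:main}(b), for each small $\epsilon>0$ there are two models with constant parameters whose joint laws of $(y,z)$ differ by $\Omega(\epsilon)$ in $\ell_1$, while their laws of $z$ differ by $O(\epsilon^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemmas~\ref{lem:test} and~\ref{lem:alg}. For part (b), all entries of all $v_a$ are bounded below on $\Theta$. So the two laws of $z$ in Lemma~\ref{lem:lower} have Kullback--Leibler divergence $O(\epsilon^4)$. Take $\epsilon$ to be a small constant times $n^{-1/4}$. By Pinsker's inequality the laws of the $n$ observations are within total variation $1/2$. Le Cam's two-point bound then gives expected error $\Omega(\epsilon)$ under one of the two models.
\end{proof}

\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
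For $(\theta,\theta')\in\Theta^2$ write $u^a=\theta^a-\theta'^a$. For each $\alpha\in\Theta$ we will build a polynomial map $T(\theta,\theta')=-T(\theta',\theta)$, with degree and coefficients bounded uniformly in $\alpha$, such that
\begin{equation}\label{eq:duel}
 \ip{T(\theta,\theta')}{v_a(\theta^a)}\ge2|u^a|^2-|\theta^a-\alpha^a|^2
 \quad\text{on }\Theta^2,\text{ for all }a .
\end{equation}
This suffices. Given $\pi$ with mean $\alpha$, put $G_\pi(\theta)=\E_{\theta'\sim\pi}T(\theta,\theta')$. Antisymmetry gives the first part of~\eqref{eq:test}. Jensen's inequality gives $\E_{\theta'}|u^a|^2\ge|\theta^a-\alpha^a|^2$, and hence the second.

\emph{Step 1: a polynomial model that is exact at $\alpha$.}
Let $\kappa\in(0,1]$, to be chosen last. By Weierstrass's theorem, choose a polynomial $V_a$ that is close to $v_a$ on $\Theta_a$, together with its first two derivatives. Put
\[
 \tilde v_a(s)=V_a(s)+(v_a-V_a)(\alpha^a)+D(v_a-V_a)(\alpha^a)(s-\alpha^a).
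\]
The difference $\tilde v_a-v_a$ and its Jacobian vanish at $\alpha^a$, and its second derivatives are those of $V_a-v_a$. Since $\Theta_a$ is bounded and convex, one choice of $V_a$ gives, for all $\alpha^a,s\in\Theta_a$,
\begin{equation}\label{eq:sur}
 |\tilde v_a(s)-v_a(s)|\le\kappa\min\{1,|s-\alpha^a|^2\},\qquad
 \|D\tilde v_a(s)-Dv_a(s)\|\le\kappa .
\end{equation}
The matrix $M_a=\int_0^1D\tilde v_a(\theta'^a+su^a)\,ds$ is polynomial in $(\theta,\theta')$, and
$\tilde v_a(\theta^a)=\tilde v_a(\theta'^a)+M_au^a$.

\emph{Step 2: local tests.}
For $I\subseteq[k]$, let $A$ be the matrix whose columns are $\tilde v_a(\theta'^a)$ and the columns of $M_a$, for $a\in I$. Let $\mathbf u$ be the vector with corresponding blocks $(0,u^a)$, and let $\Delta=\det(A^TA)$. For $\tau\in\R^Z$ define the polynomial map
\[
 T_{I,\tau}=\Delta\,\tau+A\operatorname{adj}(A^TA)\,(\mathbf u-A^T\tau).
\]
When $I=\emptyset$, read this as $\Delta=1$ and $T_{I,\tau}=\tau$. We have $A^TT_{I,\tau}=\Delta\mathbf u$. So, identically in $(\theta,\theta')$,
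\begin{equation}\label{eq:ident}
 \ip{T_{I,\tau}}{\tilde v_a(\theta'^a)}=0,\qquad
 \ip{T_{I,\tau}}{\tilde v_a(\theta^a)}=\Delta|u^a|^2\qquad(a\in I).
\end{equation}

Fix a point of $\Theta^2$, and let $I$ be the set of $a$ with $u^a=0$ there. For the moment, evaluate the formulas at this point with $v$ in place of $\tilde v$. Then $M_a=Dv_a(\theta^a)$ for $a\in I$, and regularity gives two facts. First, $A$ has full column rank, so $\Delta>0$. Second, the convex hull of $\{v_b(\theta^b),-v_b(\theta'^b):b\notin I\}$ does not meet the column space of $A$. By the separation theorem there is $\tau$ with $A^T\tau=0$ and
\[
 \ip{\tau}{v_b(\theta^b)}>0>\ip{\tau}{v_b(\theta'^b)}\qquad(b\notin I).
\]
Since $\mathbf u=0$, we have $T_{I,\tau}=\Delta\tau$ at this point.

These inequalities are strict, and the formulas are continuous in the entries of $A$ and $\mathbf u$. So there are a neighborhood $U$ of the point and constants $c,\kappa_U>0$ with the following property. On $U$, for every $\kappa\le\kappa_U$ and every $\alpha$,
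\begin{equation}\label{eq:local}
 \Delta\ge c,\qquad |u^b|\ge c,\qquad
 \ip{T_{I,\tau}}{\tilde v_b(\theta^b)}\ge c,\qquad
 \ip{T_{I,\tau}}{\tilde v_b(\theta'^b)}\le0\qquad(b\notin I).
\end{equation}

\emph{Step 3: gluing.}
Cover $\Theta^2$ by finitely many such neighborhoods $U_1,\dots,U_J$, with data $(I_j,\tau_j)$. Assume $\kappa\le\min_j\kappa_{U_j}$, and put
\[
 Q_j=\Big(\prod_{b\notin I_j}|u^b|^2\Big)\,T_{I_j,\tau_j}.
\]
There are $c_1,C_1>0$, independent of $\kappa$ and $\alpha$, such that for every $a$ and $j$,
\begin{align*}
 \ip{Q_j}{\tilde v_a(\theta^a)}\ge c_1|u^a|^2,\quad
 \ip{Q_j}{\tilde v_a(\theta'^a)}&\le0 &&\text{on }U_j,\\
 |\ip{Q_j}{\tilde v_a(\theta^a)}|,\ \ |\ip{Q_j}{\tilde v_a(\theta'^a)}|&\le C_1|u^a|^2 &&\text{on }\Theta^2 .
\end{align*}
The first line follows from~\eqref{eq:ident} and~\eqref{eq:local}. For the second line, use~\eqref{eq:ident} if $a\in I_j$, and the factor $|u^a|^2$ in $Q_j$ if $a\notin I_j$. All other factors are bounded, by~\eqref{eq:sur}.

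Let $(\chi_j)$ be a continuous partition of unity subordinate to $(U_j)$. Choose polynomials $\psi_j$ with $|\psi_j-\chi_j|\le c_1/(4JC_1)$ on $\Theta^2$. They do not depend on $\kappa$ or $\alpha$. Then $Q=\sum_j\psi_jQ_j$ satisfies
\[
 \ip{Q}{\tilde v_a(\theta^a)}\ge\tfrac34c_1|u^a|^2,\qquad
 \ip{Q}{\tilde v_a(\theta'^a)}\le\tfrac14c_1|u^a|^2
\]
on all of $\Theta^2$. Hence $T(\theta,\theta')=(4/c_1)\big(Q(\theta,\theta')-Q(\theta',\theta)\big)$ is antisymmetric and satisfies
$\ip{T}{\tilde v_a(\theta^a)}\ge2|u^a|^2$.

\emph{Step 4: choosing $\kappa$.}
We have $|T|\le C_2$ on $\Theta^2$, with $C_2$ independent of $\kappa$ and $\alpha$. Take $\kappa\le1/C_2$ as well. Then~\eqref{eq:sur} gives~\eqref{eq:duel}. The $V_a$ are now fixed, and so is a bound on the degree of $T$. The coefficients of $T$ are fixed polynomials in $\alpha$, $v_a(\alpha^a)$ and $Dv_a(\alpha^a)$. They are therefore bounded and computable in constant time.
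\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Fix a round, and abbreviate $y=y_t$ and $g=g_{z_t}$. The first part of~\eqref{eq:test} says that $\ip{g_z}{\bar\mu}=0$ for every $z$. Therefore
\begin{align*}
 \ip{h_t}{\omega^*-\omega_t}
 &=\ip{g-K\nu}{\phi(\theta_t)-\mu}\\
 &=\ip{g}{\phi(\theta_t)}+K\ip{\nu}{\bar\mu-\phi(\theta_t)}
   +\big(K|\mu-\bar\mu|-\ip{g}{\mu-\bar\mu}\big).
\end{align*}
The last term is nonnegative because $|g|\le K$. Since $\bar\mu$ is a projection, $\ip{\nu}{\bar\mu-\phi(\theta')}\ge0$ for all $\theta'\in\mathcal N$. As $\phi$ is Lipschitz on $\Theta$, the middle term is at least $-Cn^{-1/2}$. The distribution $\pi$ is $\F_t$-measurable, so the first term has conditional mean $\ip{G_\pi(\theta_t)}{P_t}$. By~\eqref{eq:test} this is at least $|\theta_t^y-\alpha_t^y|^2-C\zeta_t$. Summing over $t$ and applying~\eqref{eq:regret} with $M=2K$ gives
\begin{equation}\label{eq:param}
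 \frac1n\sum_t\E|\theta_t^{y_t}-\alpha_t^{y_t}|^2\le C\big(\sqrt{\log d/n}+\zeta\big).
\end{equation}

By Taylor's theorem, $P_t$ is the sum of an element of $E_y(\alpha_t)$ and a remainder $\rho$ with
\[
 \|\rho\|_1\le C|\theta_t^y-\alpha_t^y|^2+\zeta_t .
\]
Consequently
\[
 \E[\sigma_t(a,\cdot)\mid\F_t]-\mathbf 1_{\{a=y\}}P_t
 =\big(\Pi_a(\alpha_t)-\mathbf 1_{\{a=y\}}\mathrm{Id}\big)\rho .
\]
The maps $\Pi_a$ are bounded. So $\sigma_t$ is bounded, and~\eqref{eq:param} implies~\eqref{eq:sim}.

The projection in step 1 takes place in a fixed dimension. By Carath\'eodory's theorem it can be computed by examining subsets of $\mathcal N$ of bounded size, in time $n^{O(1)}$. The rest of the round takes $O(N)$ operations. If $r=1$, replace $\mathcal N$ by $\Theta$. Then $\phi(\Theta)=\{1\}\times\Theta$ is convex, $\pi$ can be taken to be the point mass at a projection onto $\Theta$, and $N=O(d)$.
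\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Take a nonzero solution of~\eqref{eq:reg}, and let $S_a\in\R^Z$ be the summand that belongs to class $a$. We claim that some $S_a$ is nonzero. The entries of $v_a$ sum to $1$, and those of each column of $Dv_a$ sum to $0$. So for $a\in I$, the equation $S_a=0$ forces $c_a=0$, and then $\xi_a=0$ by injectivity of $Dv_a$. For $b\notin I$, the equation $S_b=0$ forces $w_b=w'_b$, and then $w_b=0$ by injectivity of $v_b$. This proves the claim.

For $a\in I$, let $\eta_a$ be a large multiple of a vector that points from $\theta^a$ to an interior point of $\Theta_a$. By convexity, $\theta^a+\epsilon\eta_a$ and $\theta^a+\epsilon(\eta_a+\xi_a)$ lie in $\Theta_a$ for small $\epsilon$. Define two nonnegative arrays on $[k]\times Z$ by their rows:
\[
\begin{array}{lll}
 a\in I: & (1+\epsilon c_a)\,v_a(\theta^a+\epsilon\eta_a+\epsilon\xi_a)
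 &\text{and}\quad v_a(\theta^a+\epsilon\eta_a),\\[2pt]
 b\notin I: & \epsilon w_b\,v_b(\theta^b)
 &\text{and}\quad \epsilon w'_b\,v_b(\theta'^b).
\end{array}
\]
Summing~\eqref{eq:reg} over $Z$ shows that the arrays have the same total mass. Their rows differ by $\epsilon S_a+O(\epsilon^2)$, and $\sum_aS_a=0$. If $I\ne\emptyset$, the mass is $|I|+O(\epsilon)$, and normalizing proves the lemma. If $I=\emptyset$, normalizing gives two fixed, distinct joint laws with the same law of $z$.
\end{proof}

\section{Proofs of Results for Independent Anchors}

The next lemma allows each of the three anchors to be a group of labeling functions.

\begin{lemma}\label{lem:three}
Let $Z=Z_1\times Z_2\times Z_3$ and $v_a=p_a^1\otimes p_a^2\otimes p_a^3$, where the three factors have separate parameters. Suppose that for each $i$, any $k$ feasible laws $p_1^i,\dots,p_k^i$, one from each class, are linearly independent. Then the specification is regular.
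\end{lemma}

\begin{proof}
We use the following case of Kruskal's theorem~\cite{kruskal}. If a tensor is a sum of $s$ nonzero product tensors, and the $s$ factors in each of the three modes are linearly independent, then it has rank $s$ and its decomposition into $s$ product tensors is unique up to order.

Take a solution of~\eqref{eq:reg}, and write $p_a^i$ and $p'^i_a$ for the factors at $\theta$ and $\theta'$. In modes $i=2,3$, pass to the quotient by $\operatorname{span}\{p_a^i:a\in I\}$, and denote images by bars. Each term with $a\in I$ has at most one differentiated factor, so it vanishes. This leaves
\[
 \sum_{b\notin I}w_b\,p_b^1\otimes\bar p_b^2\otimes\bar p_b^3
 =\sum_{b\notin I}w'_b\,p'^1_b\otimes\bar p'^2_b\otimes\bar p'^3_b .
\]
On each side, the factors in every mode are linearly independent. So the nonzero terms on the two sides match. Matching terms have proportional first factors, which are then equal because they are probability vectors. Laws from different classes are never equal. Hence $w_b>0$ exactly when $w'_b>0$, and in that case $p_b^1=p'^1_b$. The same argument applies to modes $2$ and $3$. Thus $w_b>0$ would give $\theta^b=\theta'^b$, contrary to $b\notin I$. So all $w_b$ and $w'_b$ vanish.

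Now fix $a\in I$, and let $\dot p_a^i$ be the derivative of $p_a^i$ in the direction $\xi_a$. In modes $2$ and $3$, apply functionals that equal $1$ on the factor of class $a$ and $0$ on the factors of the other classes in $I$. All terms of other classes vanish, and we find that $\dot p_a^1$ is a multiple of $p_a^1$. Its entries sum to zero, so $\dot p_a^1=0$. Likewise $\dot p_a^2=\dot p_a^3=0$. Therefore $\xi_a=0$, and then $c_a=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Parameterize each anchor in class $a$ by its logits $s\in[-B,B]^k$ relative to abstention. Accuracy is the constraint
\[
 \log\sum_{b\in[k]\setminus\{a\}}e^{s_b}-s_a\le\log\frac{1-\gamma}{1+\gamma},
\]
which defines a compact convex set. Choose one feasible law from each class, and form the $k\times k$ matrix of the probabilities of the votes $1,\dots,k$. It is strictly diagonally dominant, so the laws are linearly independent. Apply Lemma~\ref{lem:three} and Theorem~\ref{thm:main}(a).
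\end{proof}

\section{Proofs of Results for Dependent Anchors}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We show that the specification has independent tangents and tests of degree $1$. Lemma~\ref{lem:alg} then finishes the proof.

\emph{Coordinates.}
Let $o_a=(a,\dots,a)$, and let $D_a$ be the set of patterns at Hamming distance $1,\dots,q$ from $o_a$. Its size is $p\le(kL+1)^q$. For a pattern $z$ and $S'\subseteq[L]$, let $z_{S'}$ agree with $z$ on $S'$ and with $o_a$ elsewhere. M\"obius inversion shows that a function of order $q$ satisfies
\[
 f(z)=\sum_{|S|\le q}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(z_{S'}).
\]
We may therefore use $\theta^a=(f(s)-f(o_a))_{s\in D_a}$ as the parameter of class $a$. This is a fixed linear change of coordinates, so it changes $B$ only by a constant factor. Each $f(z)-f(o_a)$ is a linear function of $\theta^a$ whose coefficients have $\ell_1$ norm at most $(2L+1)^q$.

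Let $\Theta_a$ be the polytope defined by condition (i) and by the requirement that changing one wrong vote to $a$ raises $f$ by at least $2\gamma$. The latter follows from (ii), since $(1+\gamma)/(1-\gamma)\ge e^{2\gamma}$. On $\Theta_a$ we have $|\theta_s^a|\le q\beta$. If $f$ belongs to class $b\ne a$, then
\begin{equation}\label{eq:far}
 f(s)-f(o_b)\le q\beta-2\gamma L\qquad\text{for all }s\in D_a\cup\{o_a\}.
\end{equation}
In the rest of this proof, $\eta$ denotes quantities bounded by $\exp\big(O(q(\beta+\log(kL)))-2\gamma L\big)$, with an absolute implied constant that may change from line to line.

\emph{A statistic.}
Fix $\alpha\in\Theta$ and put $u^a=\theta^a-\alpha^a$. Define $\Phi(z)\in\R^{k(p+1)}$ to have $a$th block
\[
 \Big(\mathbf 1_{\{z=o_a\}},\ \big(e^{-\alpha_s^a}\mathbf 1_{\{z=s\}}-\mathbf 1_{\{z=o_a\}}\big)_{s\in D_a}\Big).
\]
Under $v_b(\theta^b)$, write the mean of $\Phi$ as $m_b\Psi_b(\theta^b)$, where $m_b$ is the probability of $o_b$. By compactness, $m_b\ge m_*>0$. The $b$th block of $\Psi_b$ is $(1,e^{u^b}-1)$, with the exponential taken entrywise. Every other entry is a difference of at most two exponentials of affine functions of $\theta^b$. By~\eqref{eq:far}, these entries and their first two derivatives are at most $\eta$ in size on $\Theta_b$.

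Let $\mathbf J$ be the square matrix whose columns are $\Psi_b(\alpha^b)$ and the columns of $D\Psi_b(\alpha^b)$, for $b\in[k]$. Then $\|\mathbf J-\mathrm{Id}\|\le\eta$. For large $C_0$, the matrix $\mathbf J$ is thus invertible, with $\|\mathbf J^{-1}-\mathrm{Id}\|\le\eta$. The linear map $v\mapsto\sum_zv(z)\Phi(z)$ sends $E_b(\alpha)$ onto the span of the $b$th block of columns of $\mathbf J$. So the tangents are independent.

\emph{The test.}
Let $\iota_b$ place a vector in block $b$. Taylor expansion at $\alpha^b$ gives
\[
 \Psi_b(\theta^b)=\mathbf J\,\iota_b(1,u^b)+\iota_b(0,e^{u^b}-1-u^b)+\rho,
 \qquad|\rho|\le\eta|u^b|^2 .
\]
Since $|u^b_s|\le2q\beta$, the middle term has norm at most $e^{2q\beta}|u^b|^2$. It follows that
\[
 \big|\mathbf J^{-1}\Psi_b(\theta^b)-\iota_b(1,e^{u^b}-1)\big|\le\eta|u^b|^2 .
\]
Let $G(\theta)\in\R^Z$ have coordinates $\ip{\sum_a\iota_a(0,u^a)}{\mathbf J^{-1}\Phi(z)}$. It is linear in $\theta-\alpha$, so it has mean zero under every $\pi$ with mean $\alpha$. We have $\sum_a|u^a|\le2q\beta k\sqrt p$, and $s(e^s-1)\ge e^{-2q\beta}s^2$ for $|s|\le2q\beta$. Hence, for large $C_0$,
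\[
 \ip{G(\theta)}{v_b(\theta^b)}\ge m_b\big(e^{-2q\beta}-\eta\big)|u^b|^2
 \ge\tfrac12m_*e^{-2q\beta}|u^b|^2 .
\]
Multiplying $G$ by $2e^{2q\beta}/m_*$ gives~\eqref{eq:test}.
\end{proof}

\section{Proofs of the Applications}

\begin{proof}[Proof of Corollary~\ref{cor:end}]
Run projected gradient descent with $\hat g_t=\sum_{a,z}\sigma_t(a,z)\nabla\ell(w_t;x_t,z,a)$, and let $\hat w$ be the average iterate. Since $|\hat g_t|\le CG$, the standard regret bound gives $\sum_t\ip{\hat g_t}{w_t-w^*}\le CGD\sqrt n$ for a minimizer $w^*$ of $l$. Given $\F_t$, the means of $\hat g_t$ and of $\nabla\ell(w_t;x_t,z_t,y_t)$ differ by at most $Gb_t$. The $t$th example is independent of $w_t$, so convexity yields
\[
 \sum_t\E[l(w_t)-l(w^*)]\le CGD\sqrt n+GD\sum_t\E b_t .
\]
Divide by $n$, and apply~\eqref{eq:sim} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Let $x$ consist of a constant and the indicators $\mathbf 1_{\{\Lambda_j=s\}}$, for $s\in[k]$ and unnamed $j$. Then $d=O(m)$. Given $(x,y)$, the named functions follow a model of order $2$ whose coefficients are linear in $x$, with total $\ell_1$ norm at most $kB$ times their number. Theorem~\ref{thm:linear} with $\beta=B$ applies in case (i), and Theorem~\ref{thm:three} applies in case (ii). In both cases $\zeta=0$.

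Average the signed substitutes for $\mathbf 1_{\{y=a\}}$ and $\mathbf 1_{\{y=a,\Lambda_i=s\}}$. Each error is the sum of an average of bounded martingale differences and a bias of at most $n^{-1}\sum_t\E[b_t\mid\text{past}]$. By Azuma's inequality and~\eqref{eq:sim}, the expected maximum error is $O(\sqrt{\log m/n})$. Clip the estimated class probabilities to $[\pi_0,1]$ and take ratios. This proves the first claim.

For the weights we follow the nodewise regression of~\cite{km,wu}. For each $(i,a)$, consider the loss
\[
 -\mathbf 1_{\{y=a\}}\log\Pr\nolimits_\vartheta(\Lambda_i\mid\Lambda_{-i}),
\]
where $\vartheta$ lists the weights that involve $i$ and ranges over the $\ell_1$ ball of radius $B$. This loss is convex, its gradient has entries of size at most $1$, and the true weights minimize its mean. Run exponential weights on the signed gradients and average the iterates. The excess risk is at most the sum of three terms: the average regret, which is bounded as in~\eqref{eq:regret}; a constant times the bias above; and an average of bounded martingale differences. So the expected maximum excess risk over $(i,a)$ is $O(\sqrt{\log m/n})$.

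Let $\varepsilon_s(\Lambda_{-i})$ be the error in the logit of the vote $s$. The logits are bounded by $B$, and on that range the loss is strongly convex in them. The excess risk is therefore at least $c\pi_0\,\E[\varepsilon_s^2\mid y=a]$, with $c=c(k,B)>0$. Given $y=a$ and the outputs other than $i$ and $j$, each value of $\Lambda_j$ has probability at least $e^{-B}/(k+1)$. Changing $\Lambda_j$ from $0$ to $s'$ changes $\varepsilon_s$ by exactly $\hat J^a_{ij}(s,s')-J^a_{ij}(s,s')$. So the square of this difference is at most a constant times the excess risk, and Jensen's inequality proves the second claim.

There are $km$ regressions, each taking $O(m)$ operations per example. Adding the cost of simulating the labels gives the stated running times.
\end{proof}

\end{document}
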